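# A Counting Proof of the A Posteriori Reliability Guarantee for Robust Interval Predictor Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang et al. (2020) bound the reliability of an interval predictor fitted to i.i.d. data with some samples optimally discarded. The bound depends on the observed number of support samples, and its confidence parameter is the value of a variational problem. The established route to it passes through a generalized moment problem, duality and polynomial approximation. We prove it instead by counting subsets of a finite pool of samples, using the binomial theorem, the mean value theorem and the law of large numbers. The setting is unchanged: the underlying program is convex and non-degenerate, and the solution, consisting of the predictor and the retained samples, is unique. We also derive the explicit form of the bound, and its monotonicity whenever the roots that define it exist.

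*Keywords:* Interval predictor model, scenario approach, sample discarding, finite differences.

## 1. INTRODUCTION

An interval predictor model (IPM) assigns a range of outputs to each input. It is identified by making the range as small as possible while covering the data, often after some outliers have been discarded. Its reliability is the probability that it covers a new sample. Campi et al. (2009) bounded this probability in terms of the number of parameters. Wang et al. (2020) gave a bound in terms of the number of support samples, which is observed after identification. Their Theorem 8 allows arbitrary risk levels, and their Theorem 9 specializes it to an explicit choice.

For the proofs, Wang et al. refer to the method of Campi and Garatti (2018), a condensed account of which is given by Shang and You (2020). That method writes the failure probability as an integral against unknown measures and derives infinitely many moment conditions for them. It then truncates the resulting optimization problem and dualizes each truncation. Finally, it shows that the feasible polynomials are dense among the feasible functions.

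Related bounds have recently been obtained by other arguments. Paccagnan and Tirlea (2026) give an elementary proof for one explicit choice of risk levels, without assuming non-degeneracy. Calafiore (2026a) derives exact risk laws from moment identities and Hausdorff's theorem. Calafiore (2026b) obtains sharp bounds for nondecreasing risk levels by way of a finite population, and also studies discarding. To our knowledge, the variational bound for arbitrary risk levels has so far been reached only through moments and polynomial approximation.

Our proof needs neither. We group the subsets of a finite pool by the predictor they produce, which gives a polynomial identity. Substituting a difference operator into this identity splits the objective value $f(1)$ of any feasible function into nonnegative terms, one for each predictor. Up to a common factor, each term bounds the number of training sets on which that predictor makes the guarantee fail.

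Two ingredients are borrowed. The grouping is the hypercube partition of a non-degenerate problem (Matoušek and Škovroň (2007); Brise and Gärtner (2011)), and counting subsets by their optimal basis appears in Clarkson (1993) and Gärtner and Welzl (2001). The passage from a finite pool to i.i.d. sampling is the one used by Calafiore (2026b). Our contribution is the finite-difference splitting and its term-by-term comparison with the count.

## 2. ROBUST INTERVAL PREDICTOR MODEL

### 2.1 Problem setup

Write $\mathbb N_{a:b}=\{a,\dots,b\}$ and $0^0=1$. The samples $z_i=(\boldsymbol\phi_i,y_i)$, $i\ge1$, are independent with a common unknown law $\mathbb P$. A predictor $F$ *covers* $(\boldsymbol\phi,y)$ if $y\in F(\boldsymbol\phi)$. As usual, all events considered are assumed measurable.

We identify a predictor with its parameter vector, which ranges over a convex subset of $\mathbb R^d$, $d\ge1$. The cost $c(F)$ is convex, and the predictors covering a given sample form a convex set. This includes the linear and semidefinite models of Wang et al. (2020), with or without convex regularization. For a finite index set $I$, let $F_I$ be the solution of

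$$
\min_F\ c(F)\quad\text{s.t.}\quad F\text{ covers }z_i\ \text{ for all } i\in I. \tag{1}
$$

If the program without samples has no unique solution, $F_\emptyset$ denotes a formal predictor that covers nothing.

### 2.2 Robust IPM

Given $N$ samples, of which $n<N$ are to be discarded, one optimizes over both the predictor and the retained set:

$$
\min_{F,\,I}\ c(F)\quad\text{s.t.}\quad I\subseteq\mathbb N_{1:N},\quad |I|=N-n,\quad F\text{ covers }z_i\ \text{ for all } i\in I. \tag{2}
$$

## 3. A POSTERIORI RELIABILITY GUARANTEE

### 3.1 Reliability and support samples

*Definition 1.* The reliability of $F$ is $R(F)=\mathbb P\{z: F\text{ covers }z\}$.

*Assumption 2.* (Existence and uniqueness) For all $0\le n<N$, problem (2) almost surely has exactly one solution $(F^*_{N,n},I^*_{N,n})$.

Taking $n=0$ shows that $F_I$ is almost surely well defined.

*Definition 3.* The support set of $I$ is $S(I)=\{i\in I: F_{I\setminus\{i\}}\ne F_I\}$. The number of support samples of (2) is $s^*_{N,n}=|S(I^*_{N,n})|$.

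*Assumption 4.* (Non-degeneracy) For every finite $I$, almost surely $F_{S(I)}=F_I$.

Definition 3 and Assumption 4 are those that Wang et al. adopt from Campi and Garatti (2018). The words "does not affect" in Definition 5 of Wang et al. should read "affects".

We use two standard properties of (1).

**(P1)** If $I\subseteq J$ and $F_I$ covers all samples in $J$, then $F_J=F_I$.

**(P2)** $|S(I)|\le d$ (Calafiore and Campi (2005)).

The first follows at once from uniqueness. The second is needed even to state the bound, and we recall its reason. Given $d+1$ support indices $i$, Radon's theorem splits the $d+2$ points $F_I$, $F_{I\setminus\{i\}}$ into two groups whose convex hulls meet. Each constraint holds on all of one group, so a common point is feasible for $I$. Every member of the group without $F_I$ costs less than $F_I$, and hence so does that point, a contradiction.

### 3.2 A posteriori bound

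Let $u=\min\{d,N-n\}$ and, for $k\in\mathbb N_{0:u}$,

$$
g_{k,n}(t)=\binom Nk\binom{N-k}{n}t^{N-n-k}(1-t)^n=\frac{N!}{k!}\cdot\frac{t^{N-n-k}}{(N-n-k)!}\cdot\frac{(1-t)^n}{n!}.
$$

The following are Theorems 8 and 9 of Wang et al. (2020).

**Theorem 5.** Let $\varepsilon_n:\mathbb N_{0:u}\to[0,1]$ be arbitrary, and let $\beta$ be the infimum of $f(1)$ over all $f\in C^u[0,1]$ such that, for every $t\in[0,1]$,

$$
\begin{aligned}
f^{(k)}(t)/k!&\ \ge\ g_{k,n}(t)\,\mathbf 1_{[0,1-\varepsilon_n(k))}(t), && k\in\mathbb N_{0:u},\\
f^{(k)}(t)/k!&\ \ge\ 0, && k\in\mathbb N_{u+1:d}.
\end{aligned}\tag{3}
$$

Under Assumptions 2 and 4,

$$
\mathbb P^N\{R(F^*_{N,n})\ge1-\varepsilon_n(s^*_{N,n})\}\ge1-\beta. \tag{4}
$$

**Theorem 6.** Fix $\beta\in(0,1)$. For $k\in\mathbb N_{0:u}$ with $k<N-n$, let $t^0_{k,n}$ be the smallest root in $[0,1]$ of

$$
\varphi_{k,n}(t)=\frac{\beta}{N+1}\sum_{m=k}^{N-n}\binom mk t^{m-k}-g_{k,n}(t),
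$$

and put $\varepsilon_n(k)=1-t^0_{k,n}$, or $\varepsilon_n(k)=0$ if there is no root. If $u=N-n$, put $\varepsilon_n(N-n)=1$. Then (4) holds under Assumptions 2 and 4. Moreover, whenever the roots involved exist,

$$
\varepsilon_n(k)>\varepsilon_n(k-1)\quad(k\in\mathbb N_{1:u}),\qquad 
\varepsilon_n(k)>\varepsilon_{n-1}(k)\quad(k\in\mathbb N_{0:u},\ n\ge1).
$$

**Proof of Theorem 5.** Fix $f$ satisfying (3). Extend the training sample to a *pool* $z_1,\dots,z_H$ with $H\ge N$. Almost surely, uniqueness and non-degeneracy hold on all subsets of the pool. Steps 1–3 concern one such pool and are deterministic.

*Step 1: group the subsets by their predictor.* Let $\mathcal F$ be the set of distinct predictors $F_I$, $I\subseteq\mathbb N_{1:H}$. For $F\in\mathcal F$, let $T$ be the set of pool indices that $F$ covers, and let $B=S(T)$. Then

$$
F_I=F\iff B\subseteq I\subseteq T. \tag{5}
$$

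Indeed, if $F_I=F$, then $I\subseteq T$, and by (P1) every set between $I$ and $T$ has solution $F$. Thus no index of $T\setminus I$ lies in $S(T)$, that is, $B\subseteq I$. Conversely, non-degeneracy gives $F_B=F_T=F$, and (P1) extends this to all sets between $B$ and $T$.

By (5), every $I$ with $F_I=F$ has $S(I)=B$. Write $k=|B|\le d$ and $a=|T\setminus B|$; both depend on $F$.

*Step 2: split $f(1)$ among the predictors.* Summing $x^{|I|}$ over all subsets of the pool, grouped by (5), gives

$$
(1+x)^H=\sum_{F\in\mathcal F}x^k(1+x)^a .
$$

Substitute for $x$ the difference operator $\Delta h(t)=h(t+1/H)-h(t)$, so that $1+\Delta$ is the shift by $1/H$. Apply both sides to $f$ at $0$, which involves only the values $f(0),f(1/H),\dots,f(1)$. We obtain

$$
f(1)=\sum_{F\in\mathcal F}\Delta^kf(a/H)=\sum_{F\in\mathcal F}H^{-k}f^{(k)}(t_F),
\qquad a\le Ht_F\le a+k, \tag{6}
$$

where $t_F$ comes from $k$ applications of the mean value theorem. By (3), every term is nonnegative.

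*Step 3: count.* Call $F\in\mathcal F$ *unreliable* if $k\le u$ and $|T|/H<1-\varepsilon_n(k)$. Call an $N$-subset of the pool *bad* if, for some unreliable $F$, it consists of $B$, of $N-n-k$ indices in $T\setminus B$, and of $n$ indices outside $T$.

The bounds on $t_F$ in (6) say that $a\le Ht_F$ and $H-a-k\le H(1-t_F)$. For unreliable $F$ they also give $t_F<1-\varepsilon_n(k)$. By (3), the number of bad sets arising from such an $F$ is therefore

$$
\begin{aligned}
\binom{a}{N-n-k}\binom{H-a-k}{n}
&\le\frac{(Ht_F)^{N-n-k}}{(N-n-k)!}\cdot\frac{(H(1-t_F))^n}{n!}\\
&=\frac{H^N}{N!}\,H^{-k}\,k!\,g_{k,n}(t_F)
\ \le\ \frac{H^N}{N!}\,H^{-k}f^{(k)}(t_F).
\end{aligned}
$$

Summing and using (6),

$$
\#\{\text{bad sets}\}\le\frac{H^N}{N!}\,f(1). \tag{7}
$$

*Step 4: let the pool grow.* The predictor $F^*_{N,n}$ covers no discarded sample, since exchanging such a sample with a retained one would give a second solution of (2). By the law of large numbers, applied conditionally on $z_1,\dots,z_N$, the fraction of the pool that it covers tends almost surely to $R(F^*_{N,n})$. Hence, almost surely on the event

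$$
E=\{R(F^*_{N,n})<1-\varepsilon_n(s^*_{N,n})\},
$$

Step 1 shows that $\mathbb N_{1:N}$ is bad for all large $H$. All $N$-subsets of the pool are equally likely to be bad, so Fatou's lemma and (7) give

$$
\mathbb P^N(E)\le\liminf_{H\to\infty}\mathbb P^H\{\mathbb N_{1:N}\text{ is bad}\}\le\lim_{H\to\infty}\frac{H^N/N!}{\binom HN}\,f(1)=f(1).
$$

Taking the infimum over $f$ proves (4). ∎

**Proof of Theorem 6.** Put $M=N-n$. Following Campi and Garatti (2018), take $f(t)=\frac{\beta}{N+1}\sum_{m=0}^{M}t^m$. All its derivatives are nonnegative on $[0,1]$, and $f(1)\le\beta$. For $k<M$, the function $f^{(k)}/k!-g_{k,n}=\varphi_{k,n}$ is positive at $0$, hence on $[0,1-\varepsilon_n(k))$. For $k=M$ that interval is empty. Thus $f$ satisfies (3), and Theorem 5 gives (4).

All the roots are positive, so both monotonicity claims are immediate for $k=M$. Let $k<M$. We have

$$
\frac{t^k\varphi_{k,n}(t)}{\binom Mk}=\frac{\beta}{N+1}\sum_{m=0}^M\frac{\binom mk}{\binom Mk}\,t^m-\binom Nn t^M(1-t)^n. \tag{8}
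$$

In passing from $k-1$ to $k$, no ratio in the sum increases, and the one with $m=k-1$ drops to zero. Therefore $\varphi_{k,n}(t^0_{k-1,n})<0$, which gives $t^0_{k,n}<t^0_{k-1,n}$.

Now let $n\ge1$ and $\tau=(M-k)/(N-k)$. On $[\tau,1]$ the function $g_{k,n}$ decreases, so $\varphi_{k,n}$ increases. Its first root thus satisfies $t^0_{k,n}\le\tau$. For $0<t\le\tau$,

$$
\frac{g_{k,n}(t)}{g_{k,n-1}(t)}=\frac{(M-k+1)(1-t)}{nt}>1 .
$$

The sum in $\varphi_{k,n-1}$ also has one more term than that in $\varphi_{k,n}$. Hence $\varphi_{k,n-1}>\varphi_{k,n}\ge0$ on $(0,t^0_{k,n}]$, and so $t^0_{k,n-1}>t^0_{k,n}$. ∎

*Remark 7.* Optimality of the discarding was used only to show that the discarded samples are not covered. The bound therefore holds for every rule that discards $n$ samples with this property and solves (1) on the rest.

*Remark 8.* If only the predictor in (2) is assumed unique, uniqueness of the retained set follows from Assumption 4 whenever $R(F_\emptyset)=0$. This condition holds for the two models of Wang et al. (2020), where the program without samples leaves the centre of the interval undetermined.

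To see the implication, suppose that $F^*_{N,n}$ covers a set $T$ of more than $N-n$ training samples. It then solves (1) for $T$ and for every $T\setminus\{i\}$. So $S(T)=\emptyset$ and $F^*_{N,n}=F_\emptyset$, which almost surely covers no sample. Hence the retained set is almost surely the set of covered samples. Section 4 shows that uniqueness of the predictor alone does not suffice in general.

*Remark 9.* The original statement of Theorem 6 presupposes that the roots exist. They do whenever $\beta\le1/(N+1)$. At $t=M/N$, the first term on the right of (8) is at most $\beta$, while the subtracted term is the largest of $N+1$ binomial probabilities. A root can be missing for large $\beta$, for example when $N=3$, $n=1$, $k=0$ and $\beta=0.9$.

## 4. CASE STUDIES

Consider the predictors $[-\gamma,\gamma]$ with cost $\gamma\ge0$, so that $d=1$.

First let $y$ be uniform on $(0,1)$. The predictors of a pool are $\gamma=0$, with $k=a=0$, and the $j$-th smallest output for each $j$, with $k=1$ and $a=j-1$. Identity (6) reads

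$$
f(1)=f(0)+\sum_{j=1}^H\Big[f\Big(\frac jH\Big)-f\Big(\frac{j-1}H\Big)\Big].
$$

Step 2 is thus the extension of a telescoping sum to an arbitrary non-degenerate program.

Next let $y=0$ with probability $1/2$, and let $y$ be uniform on $(0,1)$ otherwise. Non-degeneracy holds and the optimal predictor is unique, but the retained set need not be. Take $N=2$, $n=1$, $\varepsilon_1(0)=0$ and $\varepsilon_1(1)=1$. The constant $f=1/2$ satisfies (3), so $\beta\le1/2$. With probability $3/4$, however, some output is zero, and then $\gamma^*=0$, $s^*_{2,1}=0$ and $R(F^*_{2,1})=1/2$. So (4) fails, and Assumption 2 must in general refer to both decision variables of (2).

## 5. CONCLUSION

Under uniqueness and non-degeneracy, the guarantee of Wang et al. (2020) is the limit of the counting inequality (7). The proof also explains the form of the variational problem: its objective splits into one term for each predictor, and its constraints make each term large enough to account for that predictor's bad training sets. No moment problem, duality or polynomial approximation is required, and the cases $d<N-n$ and $d\ge N-n$ are treated together.
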